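# GLOBAL OPTIMAL CONTROL OF ANALYTIC PARABOLIC EVOLUTION EQUATIONS WITH SUBPOLYNOMIALLY MANY SIMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider free- and fixed-time optimal control problems for semilinear evolution equations with an analytic semigroup, analytic nonlinearity and costs, and bounded trajectories. The controls are arbitrary measurable functions with values in a compact subset of $\mathbb R^m$, and no convexity is assumed. Let $L=\log(1/\varepsilon)$. We show that *(i)* the final state produced by any control is, to within $\varepsilon$, a linear combination of those produced by $\exp(CL\log\log L/\log L)=\varepsilon^{-o(1)}$ test controls, where the test controls and the weights depend on the plant only through a few bounds; *(ii)* this many simulations suffice to find a globally $\varepsilon$-optimal control, with end point constraints met to within $\varepsilon$; *(iii)* the $\varepsilon$-entropy of the set of final states is at most $\exp(C\sqrt{L\log L})$; and *(iv)* a single bilinear system attains all three bounds, up to the value of $C$. For *(ii)*, the lower bound concerns deterministic algorithms that use function values.

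**KEY WORDS:** global optimal control, evolution equations, relaxed controls, approximation theory, Kolmogorov widths, metric entropy, complexity.

## 1. INTRODUCTION

The question treated here comes from the work of Baker and Polak [Bak.1] on the optimal control of evolution equations with finite dimensional controls, which was prompted by the slewing of flexible structures. Their algorithms refine a discretization adaptively, and all accumulation points of the iterates are stationary for the relaxed problem. They settle for stationarity because the problems are not convex, and they do not estimate how often the dynamics must be integrated. A designer wants an optimal control, and pays for it in simulations. We therefore ask how many simulations are needed to come within $\varepsilon$ of the global optimum.

The usual estimates are discouraging. A search through the controls on a time grid of mesh $\varepsilon$ takes at least $\exp(c/\varepsilon)$ simulations. Dynamic programming is exponential in the dimension of the state, which is infinite. Global minimization of a general smooth function is exponential in the number of variables [Nem.1, Nov.1], and learning a general Lipschitz or $C^k$ operator takes exponentially many samples [Kov.1]. Nor may one assume that optimal controls are regular, since they may chatter or exist only as relaxed controls.

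In this paper we show that, for analytic semigroups and analytic data, the number of simulations grows more slowly than every power of $1/\varepsilon$. The reason is an approximate superposition principle. Let $z(1,\eta)$ be the final state produced by a pair $\eta=(u,\tau)$, consisting of a control and a final time. We construct test pairs $\eta_i$ and weights $\ell_i$ such that, for all $\eta$,

$$\Big\|z(1,\eta)-\sum_{i=1}^n\ell_i(\eta)\,z(1,\eta_i)\Big\|\le\varepsilon,\qquad n\le\exp\Big(C\,\frac{L\log\log L}{\log L}\Big),\quad L=\log\frac1\varepsilon. \tag{1.1}$$

The same $\eta_i$ and $\ell_i$ serve all plants that obey given bounds, in every state space. Neither the horizon nor the nonlinearity has to be small. In particular, the Kolmogorov $n$-widths of the set of final states are $O(n^{-c\log\log n/\log\log\log n})$. This rate cannot be improved, except for the value of $c$.

The main step is to join a control $u$ to a reference control $\bar u$ by the *complex* line of relaxed controls $(1-\lambda)\delta_{\bar u}+\lambda\delta_u$. If the two controls are close in the relaxed controls topology, the solution stays bounded for $|\lambda|$ up to a negative power of their distance, although $u-\bar u$ need not be small in any $L_p$ norm. Hence only $O(L/\log L)$ terms of a Volterra series matter. Their kernels are then approximated by using a complex, piecewise constant version of the time scaling in [Bak.1].

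The closest earlier results known to us are the following. For *linear* systems with analytic semigroups, the Hankel singular values decay faster than any power [Opm.1]. For nonlinear systems, compactness of reachable sets goes back to [Bal.1]. Their widths were estimated in [Zuy.1], whose authors note that the estimates do not directly give a polynomial rate. Holomorphic maps preserve algebraic decay of widths, with a loss in the exponent [Coh.1], but that theorem needs a compact set of inputs, and our control set is not compact in $L_p$. Entropy bounds of power type were used in [Shi.1, Ner.1] for the Euler and Schrödinger equations, which lie outside our class.

Several of our tools are classical: the chattering lemma [War.1], Volterra expansions [Bro.1, Les.1], geometric time meshes for parabolic problems [Sch.1], polynomial approximation by way of holomorphy [Coh.1], interpolation at points of maximal determinant, and the adversary argument of [Nem.1, Nov.1].

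Section 2 states the problems and assumptions. Section 3 develops the expansion in complex relaxed controls. Section 4 contains the approximation theorems and the algorithm, and Section 5 the matching lower bounds. The analyticity of the kernels is proved in the Appendix.

## 2. FORMULATION OF THE PROBLEMS

We fix a compact set $U\subset\mathbb R^m$ and numbers $K\ge1$, $r\in(0,1]$, $\alpha\in[0,1)$, $\theta\in(0,\pi/2)$. Let $G$ be the set of measurable functions $u:[0,1]\to U$. The final time ranges over $I=[\tau_{\min},\tau_{\max}]$, which may be a single point, and the unit of time is chosen so that $I\subset(0,1]$. We set $H\triangleq G\times I$.

As in [Bak.1], for $\eta=(u,\tau)\in H$ we use the scaled dynamics

$$\dot z(t)=\tau[Az(t)+F(z(t),u(t))],\qquad z(0)=z_0,\quad t\in[0,1]. \tag{2.1a}$$

We denote by $z(\cdot,\eta)$ the mild solution, that is, the solution of

$$z(t)=T(\tau t)z_0+\tau\int_0^tT(\tau(t-s))F(z(s),u(s))\,ds. \tag{2.1b}$$

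Real problems are understood to be complexified.

**Assumption 2.1.** $X$ and $Y$ are complex Banach spaces, with $X$ continuously embedded in $Y$.

*(i)* $A$ generates an analytic semigroup $T$ on $Y$, which restricts to an analytic semigroup on $X$. On the sector $|\arg t|<\theta$, $0<|t|<2$, it is holomorphic with values in $\mathbf B(X,X)$ and in $\mathbf B(Y,X)$, and
$$\|T(t)\|_{X\to X}\le K,\qquad \|T(t)\|_{Y\to X}\le K|t|^{-\alpha}.$$

*(ii)* For every $\eta\in H$, (2.1b) has a solution in $C([0,1],X)$, of norm at most $K$. We write $\mathcal R\triangleq\{z(t,\eta)\mid t\in[0,1],\ \eta\in H\}$.

*(iii)* $F:\mathcal R_r\times U_r\to Y$ is holomorphic and bounded by $K$. Here $\mathcal R_r$ and $U_r$ are the open $r$-neighborhoods of $\mathcal R$ in $X$ and of $U$ in $\mathbb C^m$, the latter in the maximum norm. □

When $F$ is a continuous polynomial map, *(iii)* follows from *(ii)* after $K$ is enlarged. Thus the assumption covers the rotating Kelvin-Voigt beam of [Bak.1], including its centrifugal term, with $X=Y$ and $\alpha=0$. It also covers the two dimensional Navier-Stokes equations in a smooth bounded domain with finitely many $L_2$ body force actuators. There $Y$ is the space of solenoidal $L_2$ fields, $z_0\in X=D((-A)^{3/4})$, and $\alpha=3/4$.

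**Definition 2.2.** An *output* is a function $g(\eta)=f(z(1,\eta))$, where $f:\mathcal R_r\to\mathbb C$ is holomorphic and $|f|\le K$. An object is *universal* if it depends only on $U,K,r,\alpha,\theta,I$ and on explicitly named parameters, such as the accuracy. In particular, it does not depend on $X,Y,A,F,z_0$ or $f$. □

If $\phi\in X^*$ and $\|\phi\|\le1$, then $f=\phi/2$ defines an output. Hence linear estimates that hold for all outputs hold in norm for the final state, with a factor 2.

Given real valued outputs $g^0,\dots,g^q$, we consider the two problems of [Bak.1]:

$$\mathbf{MMP}:\quad\inf\Big\{\max_{1\le j\le q}g^j(\eta)\ \Big|\ \eta\in H\Big\}, \tag{2.2a}$$

$$\mathbf{CMP}:\quad\inf\Big\{g^0(\eta)\ \Big|\ \max_{1\le j\le q}g^j(\eta)\le0,\ \eta\in H\Big\}. \tag{2.2b}$$

Analytic running costs can be included as extra state variables. A *simulation* is an evaluation of these outputs at one point of $H$.

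The letters $C,c$ denote positive constants that depend only on $U,K,r,\alpha,\theta$. In Theorems 4.2, 4.3 and 4.5 they may also depend on $I$.

We shall use the following consequences of Cauchy's inequalities. On balls of radius $r/2$ about points of $\mathcal R$, the $j$-th derivatives of $F(\cdot,v)$ and $f$ have multilinear norm at most $KC_0^jj!$, and $F$ is Lipschitz in $v\in U$. For $|\arg t|\le\theta/2$ and $0<|t|\le3/2$,

$$\|T'(t)\|_{X\to X}\le C|t|^{-1},\qquad\|T'(t)\|_{Y\to X}\le C|t|^{-1-\alpha}. \tag{2.3}$$

We also need the singular Gronwall inequality [Hen.1, Lemma 7.1.1]: for nonnegative integrable $y,b$ on $[0,1]$,

$$y(t)\le b(t)+C\!\int_0^t\!\frac{y(s)\,ds}{(t-s)^\alpha}\ \ \text{for all }t\quad\Longrightarrow\quad y(t)\le b(t)+C'\!\int_0^t\!\frac{b(s)\,ds}{(t-s)^\alpha}. \tag{2.4}$$

The iteration that proves (2.4) also shows that a linear Volterra equation with kernel $O((t-s)^{-\alpha})$ has a unique solution, given by its Neumann series.

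## 3. EXPANSIONS IN THE SPACE OF COMPLEX RELAXED CONTROLS

We measure the distance between controls by

$$d(u,\bar u)\triangleq\sup_{t,\varphi}\Big|\int_0^t[\varphi(u(s))-\varphi(\bar u(s))]\,ds\Big|,$$

where $t\in[0,1]$ and $\varphi:U\to\mathbb R$ is 1-Lipschitz. This distance induces the relaxed controls topology on $G$. For $\lambda\in\mathbb C$, the response to $(1-\lambda)\delta_{\bar u}+\lambda\delta_u$ is the solution $z_\lambda$ of

$$z(t)=T(\tau t)z_0+\tau\int_0^tT(\tau(t-s))F(z(s),\bar u(s))\,ds+W(t), \tag{3.1a}$$

$$W(t)\triangleq\lambda\tau\int_0^tT(\tau(t-s))\,[F(z(s),u(s))-F(z(s),\bar u(s))]\,ds. \tag{3.1b}$$

Let $\gamma\triangleq(1-\alpha)/4$.

**Lemma 3.1.** Let $u,\bar u\in G$, $\tau\in I$ and $\delta\in(0,1)$. Suppose that $d(u,\bar u)\le\delta$ or that $\tau\le\delta$, and let $1\le R\le c\,\delta^{-\gamma/2}$. Then, for $|\lambda|\le R$, the solution $z_\lambda$ exists, is holomorphic in $\lambda$, and satisfies

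$$\sup_t\|z_\lambda(t)-z(t,\bar u,\tau)\|\le CR^2\delta^\gamma\le r/4. \tag{3.2}$$

**Proof.** Consider an initial time interval on which $z=z_\lambda$ exists and stays within $r/2$ of $z(\cdot,\bar u,\tau)$. We claim that $\|W(t)\|\le CR^2\delta^\gamma$ there. If $\tau\le\delta$, this follows from $\|W(t)\|\le CR\tau^{1-\alpha}$.

Suppose that $d(u,\bar u)\le\delta$, and let $h=\delta^{1/4}$. By (2.3), for $h\le s\le s'\le\min\{1,s+h^2\}$,

$$\|T(\tau s')-T(\tau s)\|_{X\to X}\le Ch,\qquad\tau\|T(\tau s')-T(\tau s)\|_{Y\to X}\le Ch^{1-\alpha}.$$

Splitting the integrals in (3.1) at time $s-h$, we obtain $\|z(s')-z(s)\|\le CRh^{1-\alpha}$ for such $s,s'$.

In (3.1b), the times $s<h$ and $s>t-h$ contribute at most $CRh^{1-\alpha}$. Divide the remaining times into at most $2h^{-2}$ intervals of length at most $h^2$. On each of them, freeze $T(\tau(t-s))$ and $z(s)$ at the left end point. The total error is at most $CR^2h^{1-\alpha}$.

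Each frozen integral has the form $\lambda\int[\varphi(u)-\varphi(\bar u)]\,ds$, where $\varphi:U\to X$ has Lipschitz constant $Ch^{-\alpha}$. By the Hahn-Banach theorem, its norm is at most $CRh^{-\alpha}\delta$. Hence

$$\|W(t)\|\le C(R^2h^{1-\alpha}+Rh^{-3}\delta)\le CR^2\delta^\gamma,$$

as claimed.

Now subtract (2.1b), written for $\bar u$, from (3.1a), and apply (2.4) with $W$ as the source term. The Gronwall constant does not involve $\lambda$, so we obtain (3.2) if $c$ is small. Thus the solution never reaches distance $r/2$, and local existence by contraction continues it to $[0,1]$. Holomorphy follows from the implicit function theorem in $C([0,1],X)$, since the linearized Volterra equation is uniquely solvable. □

**Lemma 3.2.** For every integer $\nu\ge2$, with $M=\nu^{m+2}$, there is a universal set of at most $(C\nu^m)^M$ controls, constant on the $M$ equal subintervals of $[0,1]$, such that each $u\in G$ is at distance $d\le C/\nu$ from one of them.

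**Proof.** Round the values of $u$ to a $1/\nu$-net of $U$ with at most $C\nu^m$ points. On each of the $\nu$ equal subintervals of $[0,1]$, round the times spent at these points to multiples of $1/M$, keeping their sum fixed, and let $\bar u$ visit the points consecutively. The first rounding costs $1/\nu$, the second costs $C\nu^{m+1}/M$, and an incomplete subinterval costs $C/\nu$. □

In particular, taking $R=1$ in Lemma 3.1, we can replace any control by a piecewise constant one while changing all outputs of all plants by as little as we please.

Fix a reference control $\bar u$ and an output $g$. For any $(u,\tau)\in H$, the function $\lambda\mapsto f(z_\lambda(1))$ is holomorphic near $0$. Let $g_k(u,\tau)$ be its $k$-th Taylor coefficient. If Lemma 3.1 applies with $R\ge2$, then $|g_k|\le KR^{-k}$, and therefore

$$\Big|g(u,\tau)-\sum_{k=0}^{k_0}g_k(u,\tau)\Big|\le KR^{-k_0}. \tag{3.3}$$

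To describe $g_k$, suppose that $\bar u$ is constant on the $M$ equal subintervals of $[0,1]$. A *configuration* of order $k\ge0$ is a triple $(t,v,\tau)$, where $0<t_1<\dots<t_k<1$ are not multiples of $1/M$, $v\in U^k$, and $\tau\in I$. Its *type* is the list of the numbers of points $t_i$ in the $M$ subintervals. There are at most $2^{k+M}$ types. The points $t_i$ and the multiples of $1/M$ cut $[0,1]$ into $k+M$ intervals, whose lengths we denote by $s=(s_1,\dots,s_{k+M})$.

**Theorem 3.3.** There are functions $\kappa_k$ of the configuration such that

$$g_k(u,\tau)=\int_{0<t_1<\dots<t_k<1}\kappa_k\big(t,(u(t_1),\dots,u(t_k)),\tau\big)\,dt, \tag{3.4a}$$

with no integration when $k=0$. Moreover, there is a $\rho\in(0,1/2)$, depending only on $U,K,r,\alpha,\theta$, with the following property. For each configuration $(t^0,v^0,\tau^0)$ there is a holomorphic function $\Phi(x,v)$ on the polydisc

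$$|x_l-\tau^0s^0_l|<\rho\,\tau^0s_l^0\quad(l\le k+M),\qquad|v_i-v_i^0|_\infty<r\quad(i\le k), \tag{3.4b}$$

which satisfies

$$|\Phi|\le C^{k+1}k!\prod_l(s_l^0)^{-\alpha}, \tag{3.4c}$$

and $\kappa_k(t,v,\tau)=\Phi(\tau s,v)$ for every configuration of the same type with $(\tau s,v)$ in this polydisc. □

The proof is given in the Appendix.

## 4. APPROXIMATION THEORY

We first approximate a truncated expansion about one reference control.

**Lemma 4.1.** Suppose that $\tau_{\max}/\tau_{\min}\le e^{\rho/8}$ and that $\bar u$ is as in Theorem 3.3. Let $k_0\ge1$, $Q=M+k_0$ and $\Lambda\ge Q\log(2Q)$. Then there are at most $(2\Lambda/Q)^{CQ}$ universal functions $H\to[-1,1]$, called *features*, with the following property. For every plant and output, $\sum_{k\le k_0}g_k$ is uniformly within $e^{-\Lambda}$ of a linear combination of features, and the moduli of the coefficients sum to at most $e^{C\Lambda}$.

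**Proof.** Fix $k\le k_0$. Note that $C^Qk!\,M^M\le e^{C\Lambda}$. Call a configuration *good* if $\prod_ls_l\ge e^{-C_1\Lambda}$, where $C_1\ge1$ will be chosen next.

*(a)* Let $\beta=(1-\alpha)/2$. By (3.4c), a configuration that is not good satisfies

$$|\kappa_k|\le C^{k+1}k!\,e^{-\beta C_1\Lambda}\prod_ls_l^{\beta-1}.$$

For a fixed type, the integral of the last product factors over the $M$ subintervals. A subinterval containing $j$ points contributes the Dirichlet integral

$$M^{1-(j+1)\beta}\,\Gamma(\beta)^{j+1}/\Gamma((j+1)\beta)\le MC^{j+1}.$$

Summing over types, we find that these configurations contribute at most $e^{C\Lambda-\beta C_1\Lambda}$ to (3.4a). We choose $C_1$ so that this is at most $e^{-2\Lambda}$.

*(b)* Partition $U$ into finitely many Borel sets of diameter at most $r/2$. Sort the good configurations into classes according to their type, the sets containing $v_1,\dots,v_k$, and the integers $\lfloor(8/\rho)\log(1/s_l)\rfloor$. These integers are nonnegative and their sum is at most $C\Lambda$. Hence there are at most $C^Q\binom{\lceil C\Lambda\rceil+Q}{Q}$ classes.

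Select one configuration in each class, independently of the plant. Within a class, $\tau s_l/(\tau^0s_l^0)\in[e^{-\rho/4},e^{\rho/4}]$. Thus the class lies in the closed polydisc with the same center as (3.4b) and half the radii. On (3.4b) we have $|\Phi|\le e^{C\Lambda}$. Restricting $\Phi$ to complex lines through the center, we see that its Taylor polynomial of total degree $D$ has error at most $2^{-D}e^{C\Lambda}$ on the class. This is at most $e^{-2\Lambda}$ for some $D\le C\Lambda$.

Normalize the variables so that (3.4b) becomes the unit polydisc. The Taylor polynomial then has at most $\binom{D+(m+1)Q}{(m+1)Q}$ monomials, with coefficients bounded by $e^{C\Lambda}$.

*(c)* For each $k$, class and monomial, define a feature by replacing $\kappa_k$ in (3.4a) with the monomial times the indicator function of the class. The total error is at most $2Qe^{-2\Lambda}\le e^{-\Lambda}$. Since $\binom{a+b}{b}\le(e(a+b)/b)^b$, the number of features is at most $(2\Lambda/Q)^{CQ}\le e^{C\Lambda}$. This also gives the bound on the sum of the coefficients. □

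From now on $\varepsilon>0$ is smaller than a universal constant, and $L=\log(1/\varepsilon)$.

**Theorem 4.2 (Universal interpolation).** There exist

$$n\le\exp\Big(C\,\frac{L\log\log L}{\log L}\Big) \tag{4.1a}$$

universal points $\eta_1,\dots,\eta_n\in H$, with piecewise constant controls, and universal functions $\ell_1,\dots,\ell_n:H\to[-2,2]$, such that for every plant satisfying Assumption 2.1, every output $g$ and every $\eta\in H$,

$$\Big|g(\eta)-\sum_i\ell_i(\eta)g(\eta_i)\Big|\le\varepsilon,\qquad\Big\|z(1,\eta)-\sum_i\ell_i(\eta)z(1,\eta_i)\Big\|\le\varepsilon. \tag{4.1b}$$

**Proof.** Apply Lemma 3.2 with $\nu=\lfloor L^{1/(2m+4)}\rfloor$. Then $M\le\sqrt L$, and there are at most $\exp(C\sqrt L\log L)$ reference controls. Assign to each $u\in G$ a reference control at distance at most $C/\nu$. For this pair, Lemma 3.1 applies with $R=L^c$.

Let $k_0=\lceil3L/\log R\rceil$. The error in (3.3) is then at most $K\varepsilon^3$, and $Q=M+k_0$ lies between two constant multiples of $L/\log L$. Take $\Lambda=CL$, large enough that $\Lambda\ge3L$ and $\Lambda\ge Q\log(2Q)$.

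Divide $I$ into a bounded number of intervals to which Lemma 4.1 applies. Partition $H$ according to these intervals and the assigned reference controls. On each piece, Lemma 4.1 supplies at most $(C\log L)^{CL/\log L}$ features. Extend them by zero outside the piece, and let $V$ be the real span of all the resulting functions. Then $V$ is universal, $n=\dim V$ satisfies (4.1a), and every output is uniformly within $(K+1)\varepsilon^3$ of $V+iV$.

Let $\phi_1,\dots,\phi_n$ be a basis of $V$. Choose $\eta_1,\dots,\eta_n$ so that $|\det(\phi_j(\eta_i))|$ is at least half its supremum, which is finite and positive. Cramer's rule gives functions $\ell_i$ with $|\ell_i|\le2$ and $\phi=\sum_i\phi(\eta_i)\ell_i$ for all $\phi\in V$. The interpolation error for an output is therefore at most $(1+2n)(K+1)\varepsilon^3\le\varepsilon/4$.

Finally, replace the controls in the $\eta_i$ by piecewise constant ones, changing every output by at most $\varepsilon/(8n)$. The error is now at most $\varepsilon/2$ for all outputs, which gives both inequalities in (4.1b). □

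Solving (4.1a) for $\varepsilon$ gives the width estimate stated in the Introduction. Next we bound the size of the set over which the interpolant has to be minimized.

**Theorem 4.3 (Universal net).** There is a universal finite set $H_\varepsilon\subset H$, with piecewise constant controls and

$$\log|H_\varepsilon|\le\exp\big(C\sqrt{L\log L}\big), \tag{4.2}$$

with the following property. For each $\eta\in H$ there is an $\eta'\in H_\varepsilon$ such that $\|z(1,\eta)-z(1,\eta')\|\le\varepsilon$ and $|g(\eta)-g(\eta')|\le\varepsilon$, for every plant satisfying Assumption 2.1 and every output.

**Proof.** Fix $\tau\in I$, and divide $[0,1]$ into $P=\lceil\exp\sqrt{L\log L}\rceil$ equal cells. Restart the plant from any state attainable at the beginning of a cell, and rescale that cell to $[0,1]$. Since controls can be concatenated, the restarted plant satisfies Assumption 2.1 with the same constants and with $I=\{\tau/P\}$.

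For the restarted plants we use one constant reference control, so that $M=1$. The second alternative of Lemma 3.1 holds for all controls, with $R=cP^{\gamma/2}$. Take

$$k_0=\lceil3L/\log R\rceil\le C\sqrt{L/\log L},\qquad\Lambda=3L.$$

Lemma 4.1 gives $n_1\le\exp(C\sqrt{L\log L})$ features. By (3.3) and the bound on the coefficients, there is a constant $C_2$ with the following property. If the features of two controls on a cell differ by at most $e^{-C_2L}$, then the two controls take any attainable initial state to states at distance at most $C\varepsilon^3$.

Divide $[-1,1]$ into intervals of length at most $e^{-C_2L}$. Call $u,u'\in G$ equivalent if, on every cell, each of their features lies in the same interval. There are at most $(3e^{C_2L})^{n_1P}$ equivalence classes. If $u$ and $u'$ are equivalent, change $u$ into $u'$ one cell at a time. By (2.4), each change moves the final state by at most $C\varepsilon^3$. Hence

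$$\|z(1,u,\tau)-z(1,u',\tau)\|\le CP\varepsilon^3\le\varepsilon^2.$$

By Lemma A.1, the final state is Lipschitz in $\tau\in I$, with a universal constant. It therefore suffices to take $\tau$ on a grid of mesh $c\varepsilon$, select one control from each class, and replace it by a sufficiently close piecewise constant control. The estimate for outputs follows from the Lipschitz bound on $f$. □

The points $\eta_i$, the set $H_\varepsilon$ and the table of the numbers $\ell_i(\eta)$, $\eta\in H_\varepsilon$, are the same for all problems in the class. We treat them as data.

**Algorithm 4.4 (Solves MMP and CMP globally).**

*Data.* $\varepsilon$, and the universal objects of Theorems 4.2 and 4.3.

*Step 1.* For $i=1,\dots,n$, integrate the dynamics at $\eta_i$ to obtain real numbers $\hat g^j_i$ with $|\hat g_i^j-g^j(\eta_i)|\le\varepsilon/(2n)$.

*Step 2.* For $\eta\in H_\varepsilon$, set $\hat g^j(\eta)=\sum_i\ell_i(\eta)\hat g^j_i$.

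*Step 3.* For **MMP**, return a minimizer $\hat\eta$ of $\max_{j\ge1}\hat g^j$ on $H_\varepsilon$. For **CMP**, return a minimizer $\hat\eta$ of $\hat g^0$ on $\{\eta\in H_\varepsilon\mid\max_{j\ge1}\hat g^j(\eta)\le3\varepsilon\}$, or report infeasibility if this set is empty. □

**Theorem 4.5.** Suppose that Assumption 2.1 holds and that the $g^j$ are real valued outputs.

*(i)* Algorithm 4.4 uses $n=\varepsilon^{-o(1)}$ simulations, as in (4.1a), each of accuracy $\varepsilon^{1+o(1)}$. Given its data, it uses at most $(q+1)\exp(\exp(C\sqrt{L\log L}))$ further arithmetic operations.

*(ii)* For **MMP**, the cost of $\hat\eta$ exceeds the global infimum by at most $5\varepsilon$.

*(iii)* If **CMP** is feasible, a point $\hat\eta$ is returned. It satisfies $\max_{j\ge1}g^j(\hat\eta)\le5\varepsilon$, and $g^0(\hat\eta)$ exceeds the global infimum by at most $5\varepsilon$.

**Proof.** Part *(i)* follows from (4.1a) and (4.2). By (4.1b) and Step 1, $|\hat g^j-g^j|\le2\varepsilon$ on $H_\varepsilon$. By Theorem 4.3, every $\eta\in H$ therefore has a companion $\eta'\in H_\varepsilon$ with $\hat g^j(\eta')\le g^j(\eta)+3\varepsilon$ for all $j$. If $\eta$ is feasible for **CMP**, then $\eta'$ is admitted in Step 3. Comparing $\hat\eta$ with $\eta'$ proves *(ii)* and *(iii)*. □

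If the simulations return final states, the second inequality in (4.1b) can be used instead of the first. Then (4.1a) also bounds the number of integrations for known end point functions that are merely Lipschitz.

## 5. LOWER BOUNDS

We now construct one plant for which the preceding bounds are attained. Let $X=Y=\ell_2(\mathcal W)$, where $\mathcal W$ is the set of finite words in the letters $0,1,2,\dots$, including the empty word. Let $\mu_0=0$ and $\mu_j=25^j$ for $j\ge1$. Define

$$Ae_\emptyset=0,\qquad Ae_{wj}=-\mu_je_{wj},\qquad Be_w=\sum_{j\ge0}2^{-j-1}e_{wj},$$

and consider

$$\dot z=Az+uBz,\qquad z(0)=e_\emptyset,\qquad U=[-1,1],\qquad I=\{1\}. \tag{5.1}$$

The operator $A$ is self-adjoint and nonpositive, and $\|B\|=1/\sqrt3$. Hence Assumption 2.1 holds with $\alpha=0$, $\theta=\pi/4$, $r=1$ and $K=4$. In this section we work in the real space.

Let $k\ge2$ be even, let $J\ge2$, and let $\mathcal J=\{J+1,\dots,2J\}^k$. For $j\in\mathcal J$, let $y_j(u)$ be the coordinate of $z(1,u)$ at the word $j_1\cdots j_k0$. Variation of constants gives

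$$y_j(u)=b_j\int_{0<t_0<\dots<t_k<1}\ \prod_{i=0}^ku(t_i)\prod_{i=1}^ke^{-\mu_{j_i}(t_i-t_{i-1})}\,dt,\qquad b_j=\tfrac12\prod_{i=1}^k2^{-j_i-1}. \tag{5.2}$$

For an integer $l$, put $h_l=25^{-l}/5$. Given $l\in\mathcal J$ and $\xi\in\{-1,1\}^{k+1}$ with $\prod_i\xi_i=1$, let $u_{l,\xi}$ consist of $k+1$ pulses of width $h_{2J}$ and heights $\xi_0,\dots,\xi_k$, starting at the times $0,\ h_{l_1},\ h_{l_1}+h_{l_2},\dots$. The pulses do not overlap, and they end before time $(k+1)25^{-J}$, which we assume to be at most 1.

**Lemma 5.1.** The $J^k\times J^k$ matrix $\Gamma_{jl}\triangleq\sum_\xi y_j(u_{l,\xi})$ has smallest singular value at least $\Delta\triangleq e^{-C_3Jk}$, where $C_3$ is an absolute constant.

**Proof.** Expand (5.2) according to the numbers $n_i$ of integration variables in the $i$-th pulse. The sum of $\prod_i\xi_i^{n_i}$ over the admitted $\xi$ vanishes unless all $n_i$ have the same parity. Since $\sum_in_i=k+1$ is odd, only the term with all $n_i=1$ survives. Hence

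$$\Gamma_{jl}=2^kb_jc_j\prod_{i=1}^kE_{j_il_i},$$

where

$$E_{ab}=\exp(-25^{a-b}/5),\qquad c_j=\int_{[0,h_{2J}]^{k+1}}\prod_{i=1}^ke^{-\mu_{j_i}(x_i-x_{i-1})}\,dx.$$

By Jensen's inequality, $c_j\ge h_{2J}^{k+1}$.

Let $E^0_{ab}=1$ for $a\le b$, and $E^0_{ab}=0$ otherwise. The inverse of $E^0$ is the identity minus a shift, so it has norm at most 2. Summing along diagonals,

$$\|E-E^0\|\le\sum_{i\ge0}25^{-i}/5+\sum_{i\ge1}\exp(-25^i/5)<1/4.$$

Thus the smallest singular value of $E$ is at least $1/4$, and that of its $k$-th tensor power is at least $4^{-k}$. The result follows. □

**Theorem 5.2.** For the plant (5.1) and all sufficiently small $\varepsilon$, the following hold.

*(i)* A subspace that approximates every final state to within $\varepsilon$ has dimension at least $\exp(cL\log\log L/\log L)$.

*(ii)* Suppose that a deterministic algorithm, using adaptively chosen exact values of $g=f(z(1,\cdot))$, returns an $\varepsilon$-minimizer of $g$ for every linear $f$ of norm at most 1. Then in the worst case it uses at least $\exp(cL\log\log L/\log L)$ values.

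*(iii)* There are at least $\exp(\exp(c\sqrt{L\log L}))$ final states at mutual distances greater than $2\varepsilon$.

*(iv)* Let $p\ge1$. If the algorithm in *(ii)* must instead succeed for all $f$ whose derivatives of orders $0,\dots,p$ are bounded by 1, then it needs at least $\exp(\exp(c_p\sqrt{L\log L}))$ values.

**Proof.** *(a)* Let $J=\lceil\log L\rceil$, and let $k$ be the largest even integer not exceeding $cL/J$. For small $c$,

$$2^{-k}J^{-k/2}\Delta>\varepsilon,\qquad J^k\ge\exp(c'L\log\log L/\log L).$$

Given a subspace of dimension less than $J^k$, there is a linear functional $f$ of norm 1 that vanishes on it and involves only the coordinates $y_j$. By Lemma 5.1, applied to the transpose of $\Gamma$, some $u_{l,\xi}$ satisfies

$$|f(z(1,u_{l,\xi}))|\ge2^{-k}J^{-k/2}\Delta>\varepsilon.$$

This proves *(i)*.

Now run the algorithm on the zero cost. Suppose that it uses fewer than $J^k-1$ values. Apply the preceding construction to the span of the final states of the queried controls and the returned control, and choose the sign of $f$ so that $\inf g<-\varepsilon$. For this cost the algorithm receives the same answers, and returns a control of cost 0. This contradiction proves *(ii)*.

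*(b)* Next let $k$ be large and even, $J=\lceil2k\log k\rceil$, and $P=(2J)^k$. Then $5^J\ge2P(k+1)$. Divide $[0,1]$ into $P$ equal slots, indexed by the pairs $(l,\xi)$. For $x\in\{0,1\}^{\mathcal J}$, let $u_x$ equal $x_lu_{l,\xi}$ in the slot $(l,\xi)$, translated to the beginning of that slot. This control vanishes on the second half of every slot.

The part of (5.2) in which all variables lie in one slot equals $(\Gamma x)_j$. In the remaining part, some gap $t_i-t_{i-1}$ is at least $1/(2P)$ wherever the integrand is nonzero. The integrand is then at most $\exp(-5^J)$ in modulus. Therefore

$$\|y(u_x)-\Gamma x\|\le J^{k/2}\exp(-5^J)\le\Delta/4. \tag{5.3}$$

We obtain $2^{J^k}$ final states at mutual distances at least $\Delta/2$. Take for $k$ the largest even integer not exceeding $c\sqrt{L/\log L}$. For small $c$, we have $\Delta>4\varepsilon$ and $J^k\ge\exp(c'\sqrt{L\log L})$. This proves *(iii)*.

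Finally, the open balls of radius $\Delta/4$ about these states are disjoint. Each supports an admissible negative bump function of depth $c_p\Delta^p$, and this depth exceeds $\varepsilon$ if $c$ is decreased, depending on $p$. If, on the zero cost, the queried and returned controls miss one of the balls, then the algorithm fails on the corresponding bump. This proves *(iv)*. □

Part *(iv)* shows that finite smoothness of the costs cannot replace analyticity when only cost values are observed. The uniform analyticity of the semigroup cannot be dropped either.

**Proposition 5.3.** Consider the finite dimensional plants $\dot z=Az+bu$, $z(0)=0$, $|u|\le1$, with $A$ skew-symmetric and $\|b\|\le1$, and linear costs of norm at most 1 at time 1. No deterministic algorithm that stops after finitely many cost evaluations finds a $1/4$-minimizer for all of them.

**Proof.** These problems realize every $g(u)=\int_0^1\varphi u\,dt$ in which $\varphi$ is a finite sum of sinusoids whose amplitudes sum to at most 1. Let $S$ be the span of the controls queried and returned when $g=0$. Finitely many sinusoids span the dual of $S$. Hence, by the Riemann-Lebesgue lemma, there is a combination $\varphi_\omega$ of them, with coefficients tending to 0 as $\omega\to\infty$, such that $\varphi=\frac12\cos\omega t+\varphi_\omega$ annihilates $S$. For this cost the algorithm returns a control of cost 0, whereas $\inf g=-\int_0^1|\varphi|\,dt\to-1/\pi<-1/4$. □

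## 6. CONCLUSION

For evolution equations with analytic semigroups, analytic data and bounded trajectories, the worst case number of simulations that a deterministic algorithm needs for global optimization is $\exp(\Theta(L\log\log L/\log L))$. The upper bound holds for all values of the constants in Assumption 2.1, and the lower bound for any class containing (5.1). Thus neither nonconvexity, nor chattering, nor the dimension of the state forces even a power of $1/\varepsilon$ simulations.

These results do not amount to a practical method. The constants may be very large, we have not estimated the cost of preparing the universal tables, and the search in Step 3, although subexponential in $1/\varepsilon$, is not polynomial. The lower bounds do not cover randomized algorithms or gradient information, and a particular partial differential equation may admit better rates.

## 7. APPENDIX: ANALYTICITY OF THE VOLTERRA KERNELS

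We first replace the scaling parameter $\tau$ by a complex step function $a$ on $[0,1]$. Write $T_a(t,s)\triangleq T\big(\int_s^ta\big)$, and consider

$$y(t)=T_a(t,0)z_0+\int_0^tT_a(t,s)\,a(s)F(y(s),\bar u(s))\,ds. \tag{A.1}$$

**Lemma A.1.** There is a $\rho\in(0,1/2)$, depending only on $U,K,r,\alpha,\theta$, with the following property. If $(\bar u,\tau)\in H$ and $\delta\triangleq\sup|a/\tau-1|\le\rho$, then (A.1) has a unique solution. It depends holomorphically on the values of $a$, and

$$\sup_t\|y(t)-z(t,\bar u,\tau)\|\le C\delta\le r/4.$$

**Proof.** We have $|\int_s^ta-\tau(t-s)|\le\delta\tau(t-s)$. For small $\rho$, (2.3) gives

$$\|T_a(t,0)-T(\tau t)\|_{X\to X}\le C\delta,\qquad\|a(s)T_a(t,s)-\tau T(\tau(t-s))\|_{Y\to X}\le C\delta(t-s)^{-\alpha}.$$

Subtract (2.1b) from (A.1) and apply (2.4). Existence, uniqueness and holomorphy follow as in Lemma 3.1. □

Next we define the mixed variations of $y$ caused by impulses at distinct times $t_1,\dots,t_k\in(0,1)$, with values $v_1,\dots,v_k\in U_r$. The times need not be ordered. For each nonempty $S\subset\{1,\dots,k\}$ we construct a function $y_S$, by induction on $|S|$.

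For a holomorphic map $\Psi$, write

$$\Psi_S(t)\triangleq\sum_\pi D^{|\pi|}\Psi(y(t))\big(y_B(t):B\in\pi\big),\qquad\Psi_\emptyset(t)\triangleq\Psi(y(t)), \tag{A.2}$$

where $\pi$ runs over the partitions of $S$. Let $F^v=F(\cdot,v)$ and $\bar a=\int_0^1a$, and let $t_i$ be the latest of the times indexed by $S$. We set $y_S(t)=0$ for $t\le t_i$, and for $t>t_i$ we require

$$y_S(t)=\int_{t_i}^tT_a(t,s)\,a(s)\,F^{\bar u(s)}_S(s)\,ds+\bar a\,T_a(t,t_i)\big[F^{v_i}-F^{\bar u(t_i)}\big]_{S\setminus\{i\}}(t_i). \tag{A.3}$$

On the right, $y_S$ occurs only through the partition with one block. Thus (A.3) is a linear Volterra equation for $y_S$.

For $t>t_i$, let $w_S(t)$ be the product of the $(-\alpha)$-th powers of the gaps between consecutive points of $\{t_j\mid j\in S\}\cup\{t\}$. Put $w_S(t)=0$ for $t\le t_i$, and $w_\emptyset=1$.

**Lemma A.2.** Under the hypotheses of Lemma A.1, $y_S(t)$ and $f_S(1)$ are holomorphic in $v$ and in the values of $a$. With $n=|S|$,

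$$\|y_S(t)\|\le C^nn!\,w_S(t),\qquad|f_S(1)|\le C^{n+1}n!\,w_S(1). \tag{A.4}$$

**Proof.** If $j\in B\subset S$, the successor of $t_j$ among the points used in $w_B(t)$ is no closer than its successor among those used in $w_S(t)$. Hence $\prod_{B\in\pi}w_B(t)\le w_S(t)$ for every partition $\pi$ of $S$. Furthermore,

$$\int_{t_i}^t(t-s)^{-\alpha}w_S(s)\,ds\le Cw_S(t),\qquad(t-t_i)^{-\alpha}w_{S\setminus\{i\}}(t_i)=w_S(t).$$

The operators $a(s)T_a(t,s)$ and $\bar aT_a(t,s)$ have norm at most $C(t-s)^{-\alpha}$ from $Y$ to $X$, uniformly in $\tau\in(0,1]$. By (2.4) and induction, $\|y_S(t)\|\le c_nw_S(t)$, where

$$c_n=C_4\sum_{\substack{\pi\in\Pi_n\\|\pi|\ge2}}C_0^{|\pi|}|\pi|!\prod_{B\in\pi}c_{|B|}+C_4\,n\sum_{\pi\in\Pi_{n-1}}C_0^{|\pi|}|\pi|!\prod_{B\in\pi}c_{|B|}.$$

Here $\Pi_n$ is the set of partitions of $n$ objects, and $\Pi_0$ consists of the empty partition.

The formal series $\chi(\zeta)=\sum_{n\ge1}c_n\zeta^n/n!$ therefore satisfies

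$$\chi=C_4\,\frac{(C_0\chi)^2+\zeta}{1-C_0\chi}.$$

By the implicit function theorem it converges near $0$, so $c_n\le C^nn!$. By (A.2), $|f_S(1)|$ is at most $Kn!\,w_S(1)$ times the coefficient of $\zeta^n$ in $(1-C_0\chi)^{-1}$. This proves (A.4).

Holomorphy follows by the same induction. The Neumann series for (A.3) has holomorphic terms and converges uniformly in the norm $\sup_{t>t_i}\|\cdot\|/w_S(t)$. □

**Proof of Theorem 3.3.** Define $\kappa_k(t,v,\tau)\triangleq f_{\{1,\dots,k\}}(1)$, computed with $a\equiv\tau$.

*(a)* Take $a\equiv\tau$ and $v_i=u(t_i)$, and let

$$y^{(n)}(t)=\int_{[0,1]^n}y_{\{1,\dots,n\}}(t)\,dt_1\cdots dt_n.$$

By (A.4), the integral converges absolutely and is bounded in $t$. Each $y_B$ depends only on the variables indexed by $B$. Hence integrating (A.2) replaces each $y_B$ by $y^{(|B|)}$, which yields Faà di Bruno's formula.

When (A.3) is integrated, each of the $n$ indices can be the latest one, so its last term acquires the factor $n$. The result is exactly the recursion

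$$\partial_\lambda^nz(t)=\tau\int_0^tT(\tau(t-s))\Big[\partial_\lambda^nF(z,\bar u)+n\,\partial_\lambda^{n-1}\big(F(z,u)-F(z,\bar u)\big)\Big](s)\,ds,$$

obtained by differentiating (3.1) at $\lambda=0$. By uniqueness and induction, $y^{(n)}=\partial_\lambda^nz_\lambda|_{\lambda=0}$. Applying (A.2) to $f$, we get

$$k!\,g_k=\int_{[0,1]^k}f_{\{1,\dots,k\}}(1)\,dt.$$

The integrand is symmetric, and (3.4a) follows.

*(b)* Fix a configuration $(t^0,v^0,\tau^0)$, and let $(x,v)$ lie in (3.4b). Let $a=x_l/s_l^0$ on the $l$-th interval of this configuration. Then $|a/\tau^0-1|<\rho$. Define $\Phi(x,v)\triangleq f_{\{1,\dots,k\}}(1)$, computed with this $a$, the times $t^0$ and the values $v$. By Lemmas A.1 and A.2, $\Phi$ is holomorphic. The gap that follows $t_i^0$ is at least as long as the interval of the configuration that starts at $t_i^0$. Hence $w_{\{1,\dots,k\}}(1)\le\prod_l(s_l^0)^{-\alpha}$, which gives (3.4c).

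For real $x$, make the change of variable $t\mapsto\int_0^ta$ in (A.1) and (A.3). The equations become equations with unit speed on consecutive intervals of lengths $x_1,\dots,x_{k+M}$, with $\bar a=\sum_lx_l$. The values of $\bar u$ on these intervals, and the end points at which the impulses occur, are determined by the type. Thus the transformed equations depend only on the type, $x$ and $v$. If $x=\tau s$ for a configuration $(t,v,\tau)$ of the same type, they coincide with the transformed equations that define $\kappa_k(t,v,\tau)$. Therefore $\Phi(\tau s,v)=\kappa_k(t,v,\tau)$. □

## 8. REFERENCES

[Bak.1] T. E. BAKER and E. POLAK, *On the optimal control of systems described by evolution equations*, Memo UCB/ERL M89/113, University of California, Berkeley, 1989, revised 1992.

[Bal.1] J. M. BALL, J. E. MARSDEN and M. SLEMROD, *Controllability for distributed bilinear systems*, SIAM J. Control Optim., Vol. 20, 1982, pp. 575-597.

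[Bro.1] R. W. BROCKETT, *Volterra series and geometric control theory*, Automatica, Vol. 12, 1976, pp. 167-176.

[Coh.1] A. COHEN and R. DEVORE, *Kolmogorov widths under holomorphic mappings*, IMA J. Numer. Anal., Vol. 36, 2016, pp. 1-12.

[Hen.1] D. HENRY, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840, Springer, 1981.

[Kov.1] N. B. KOVACHKI, S. LANTHALER and H. MHASKAR, *Data complexity estimates for operator learning*, arXiv:2405.15992, 2024.

[Les.1] C. LESIAK and A. J. KRENER, *The existence and uniqueness of Volterra series for nonlinear systems*, IEEE Trans. Automat. Control, Vol. 23, 1978, pp. 1090-1095.

[Nem.1] A. S. NEMIROVSKY and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Ner.1] V. NERSESYAN and H. NERSISYAN, *Global exact controllability in infinite time of Schrödinger equation*, arXiv:1006.2602, 2010.

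[Nov.1] E. NOVAK, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, 1988.

[Opm.1] M. R. OPMEER, *Decay of Hankel singular values of analytic control systems*, Systems Control Lett., Vol. 59, 2010, pp. 635-638.

[Sch.1] D. SCHÖTZAU and C. SCHWAB, *Time discretization of parabolic problems by the hp-version of the discontinuous Galerkin finite element method*, SIAM J. Numer. Anal., Vol. 38, 2000, pp. 837-875.

[Shi.1] A. SHIRIKYAN, *Euler equations are not exactly controllable by a finite-dimensional external force*, arXiv:0708.0520, 2007.

[War.1] J. WARGA, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[Zuy.1] A. ZUYEV, L. FENG and P. BENNER, *Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems*, arXiv:2403.06029, 2024.
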